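# Limits on the Sample Complexity of Constrained Critic-Actor Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-actor algorithms update the policy faster than its value estimate. Panda and Bhatnagar recently extended them to constrained average-reward MDPs, with actor, critic and multiplier steps $a(n)\asymp n^{-\nu}\sqrt{\ln n}$, $b(n)\asymp n^{-\nu}$ and $c(n)\asymp n^{-\beta}$. At $(\nu,\beta)=(1/2,1)$ they report a sample complexity of $\tilde O(\epsilon^{-2})$ for the actor and critic residuals. We determine how far this can be improved. A four-state example shows that no choice of $(\nu,\beta)$ lowers the exponent $2$. We then ask whether the guarantee extends to the policy. On every instance with an exact critic and a regular optimum in the policy class, the time-averaged squared policy error is almost surely $\Omega(\min\{1,ab/c\})$. At the recommended step sizes, the policy therefore converges to the optimum on no such instance. For every other admissible pair the bound is attained. Attainment is governed by an explicit matrix that measures the delay caused by the critic. If it is positive definite, the policy never converges to the optimum. If it is negative definite, the slow critic damps the primal-dual oscillation, and we find the error with its exact constant. On a second four-state example this gives almost sure last-iterate convergence from every initialization, without optimism or a regularized objective, with sample complexity arbitrarily close to $\epsilon^{-1}$.

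| Reference | Error measure | Sample complexity | Scope |
|---|---|---|---|
| Panda and Bhatnagar (2024) | Lagrangian gradient | $\tilde O(\epsilon^{-2.5})$ | actor-critic |
| Panda and Bhatnagar (2025b) | residuals | $\tilde O(\epsilon^{-1/(\beta-\nu)})$ | critic-actor |
| Theorem 4 | residuals | the exponent $1/(\beta-\nu)\ge2$ is sharp | four states |
| Theorem 1 | policy | $\Omega(\epsilon^{-1/(2\nu-\beta)})$; infinite at $(1/2,1)$ | all regular instances |
| Theorems 3 and 4 | policy | matching rate, exact constant | negative delay |

*Table 1: Comparison with related work. All errors are squared.*

## 1 Introduction

An actor-critic algorithm couples a policy recursion with a value recursion, and usually runs the second one faster. Bhatnagar, Borkar and Guin (2023) reversed this order and called the result critic-actor. Panda and Bhatnagar (2025a) studied it with linear function approximation and average rewards.

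In a later paper, which we call [PB], Panda and Bhatnagar (2025b) separate actor and critic by a factor of only $\sqrt{\ln n}$. They also add a Lagrange multiplier on a third and slowest timescale. The resulting algorithms are C-CAM and its natural-gradient version C-NCAM. Their bounds concern three residuals: the mean actor update, the critic error and the error of the average-reward estimate. All three bounds are $\tilde O(n^{\nu-\beta})$, which suggests taking $\nu=1/2$ and $\beta=1$.

Small residuals do not identify a good policy. At the optimal multiplier, the Lagrangian is indifferent among the actions that the optimal policy mixes. Policy and multiplier therefore form a frictionless oscillator, and sampling noise feeds energy into it. Any friction must come from the lag of the estimates. In a critic-actor algorithm the critic has the longest lag, so it alone determines the friction to leading order. We compute this friction, which can have either sign, and balance it against the noise.

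**Main Contributions:**

(*a*) We prove that the squared policy error is $\Omega(\min\{1,ab/c\})$ on every regular instance. The pair $(1/2,1)$ is the only admissible one for which this bound does not tend to zero.

(*b*) We introduce a delay matrix $T$. Positive delay prevents convergence for all admissible step sizes. Negative delay permits it, and the lower bound is then attained with an explicit constant.

(*c*) We give two instances on which every stationary policy has the same average reward and cost. The first shows that the residual exponent $\beta-\nu$ is sharp. On the second, the policy converges globally with exponent $2\nu-\beta$ whenever $\beta\le(1+\nu)/2$.

## 2 Other Related Work

Constrained actor-critic methods go back to Borkar (2005) and Bhatnagar and Lakshmanan (2012). Finite-time upper bounds appear in Zeng, Doan and Romberg (2021) and Panda and Bhatnagar (2024).

Primal-dual oscillation is well known. Mertikopoulos, Papadimitriou and Piliouras (2018) explain it in zero-sum games by a conserved energy, which is the model for ours. Hofbauer and Imhof (2009) study the effect of noise on replicator dynamics. Moskovitz et al. (2023) exhibit oscillation in constrained MDPs, and we borrow their device of making the reward equal to the cost. Baelde (2026) studies resonance of the oscillation in non-stationary problems with constant steps.

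Known remedies alter the updates. They include PID control (Stooke, Achiam and Abbeel 2020), optimism and regularization (Moskovitz et al. 2023; Ding et al. 2023), and augmented Lagrangians (Lu et al. 2026). Shamma and Arslan (2005) showed that subtracting a lagged signal can stabilize learning in games. Here the critic supplies such a signal without any change to the algorithm. We know of no earlier lower bound or exact policy rate for constrained critic-actor.

Our treatment of Markov noise uses Poisson equations and perturbed Lyapunov functions, as in Benveniste, Métivier and Priouret (1990) and Kushner and Yin (2003). We use no estimate from [PB]. Its proofs set aside a constant mixing error, so we verify its residual bound directly on our examples.

## 3 The Framework and Algorithms

The state and action sets are finite. Given the state $s_n$ and action $A_n\sim\pi_{\theta_n}(\cdot|s_n)$, the environment draws a bounded reward $r_n$, a bounded cost vector $h_n\in\mathbb R^N$ and a state $s_{n+1}$, independently of the past. We subtract the thresholds from the costs.

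Let $\mathbb E_\theta$ denote stationary expectation under $\pi_\theta$. The problem is to maximize $J(\theta)=\mathbb E_\theta r$ subject to $y(\theta):=\mathbb E_\theta h\le0$. The Lagrangian is $L(\theta,\gamma)=J(\theta)-\gamma\cdot y(\theta)$.

With state features $f$ and score $\Psi_n=\nabla\log\pi_{\theta_n}(A_n|s_n)$, the algorithm is
$$
\begin{aligned}
\delta_n&=r_n-\gamma_n\cdot h_n-L_n+v_n\cdot(f(s_{n+1})-f(s_n)),\\
L_{n+1}&=L_n+d(n)(r_n-\gamma_n\cdot h_n-L_n),\\
v_{n+1}&=\Gamma(v_n+b(n)\delta_nf(s_n)),\\
\theta_{n+1}&=\theta_n+a(n)\delta_nP(F_n)\Psi_n,\\
U_{n+1}&=U_n+a(n)(h_n-U_n),\\
\gamma_{n+1}&=\hat\Gamma(\gamma_n+c(n)U_n),\\
F_{n+1}&=F_n+a(n)(\Psi_n\Psi_n^\top-F_n).
\end{aligned}
$$
Here $\Gamma$ projects onto a compact convex set $\mathcal C$, and $\hat\Gamma$ onto $[0,\bar\gamma]^N$. The step sizes are those of [PB], with arbitrary positive coefficients and $\frac12\le\nu<\beta\le1$:
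$$
\frac{a(n)}{c_a}=\frac{d(n)}{c_d}=\frac{\sqrt{\ln(n+1)}}{(n+1)^\nu},\qquad b(n)=\frac{c_b}{(n+1)^\nu},\qquad c(n)=\frac{c_c}{(n+1)^\beta}.
$$

The map $P$ is smooth and takes positive definite values. C-CAM is the case $P\equiv I$. C-NCAM uses $F_n^{-1}$, which [PB] takes to be uniformly bounded. We enforce this by a floor: $P(F)=F^{-1}$ when $F\succeq\lambda_0I$, and $P$ is constant near $F=0$. Remark 1 covers the algorithm without a floor.

## 4 Sample Complexity Analysis

Define
$$
\begin{gathered}
F(\theta)=\mathbb E_\theta[\Psi\Psi^\top],\qquad \bar f(\theta)=\mathbb E_\theta f(s),\qquad K(\theta)=\mathbb E_\theta[\Psi f(s')^\top],\\
\Lambda(\theta)=\mathbb E_\theta[f(s)(f(s)-f(s'))^\top],\qquad \bar P(\theta)=P(F(\theta)).
\end{gathered}
$$
Let $D(\theta)$ be the matrix with columns $\nabla y_i(\theta)$.

**Assumption 1.** The score and each of its derivatives in $\theta$ are bounded. The state chains are irreducible and mix geometrically, uniformly in $\theta$.

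**Assumption 2 (Exact critic).** For some $\lambda>0$ we have $\Lambda(\theta)+\Lambda(\theta)^\top\succeq2\lambda I$ for all $\theta$. Under every $\pi_\theta$, the differential value functions of the reward and of each cost are linear in $f$, up to constants. The weights $v^*(\theta,\gamma)$ belonging to $r-\gamma\cdot h$ lie in $\mathcal C$, uniformly away from its boundary.

Let $V(\theta)$ be the matrix whose columns are the weights belonging to the $N$ costs.

**Assumption 3 (Regular optimum).**

(a) The parameter lies in $\mathbb R^N$. There are $\theta^*$ and $\gamma^*\in(0,\bar\gamma)^N$ such that $y(\theta^*)=0$, $D(\theta^*)$ is invertible, and $\pi_{\theta^*}$ maximizes the Lagrangian at $\gamma^*$ among all stationary policies.

(b) The TD error $\xi$ at $(\theta^*,\gamma^*)$, computed with the exact $v$ and $L$, has positive variance given each state-action pair.

(c) Either $N=1$, or the algorithm is C-NCAM with $F(\theta^*)\succ\lambda_0I$ and the policy is tabular softmax with one logit fixed in each state.

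An instance satisfying Assumptions 1–3 is *regular*. An optimal parameter must exist if $\theta_n$ is to converge to one, and (a) asks that it be nondegenerate. Independent reward noise suffices for (b).

Evaluating all quantities at $\theta^*$, define the **delay matrix** and the noise level by
$$
T=D^{-1}K\Lambda^{-1}V,\qquad \sigma^2=\mathbb E_{\theta^*}[\xi^2\,\chi\cdot\bar P\chi],\qquad \chi=\Psi+K\Lambda^{-1}(f(s)-\bar f).
$$
The policy error and its benchmark are
$$
\mathrm{Err}_n=\frac1n\sum_{k\le n}\min\{1,|\theta_k-\theta^*|^2\},\qquad \omega_n=\min\Big\{1,\frac{a(n)b(n)}{c(n)}\Big\}.
$$
Near $\theta^*$, the distance $|\theta-\theta^*|$ is comparable to the constraint error $|y(\theta)|$. Below, $c_*>0$ is a deterministic constant and the initialization is arbitrary. All proofs are in the appendix.

### 4.1 Lower Bounds

**Theorem 1 (Noise floor).** *On every regular instance, $\liminf_n\mathrm{Err}_n/\omega_n\ge c_*$ almost surely. In particular, if $(\nu,\beta)=(1/2,1)$, then $\liminf_n\mathrm{Err}_n\ge c_*$ and $\mathbb P(\theta_n\to\theta^*)=0$.*

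Every other admissible pair has $\beta<2\nu$ and $\omega_n\asymp n^{-(2\nu-\beta)}\sqrt{\ln n}$. Accuracy $\epsilon$ then needs $\Omega(\epsilon^{-1/(2\nu-\beta)})$ samples.

**Theorem 2 (Positive delay).** *On a regular instance with $T+T^\top\succ0$, we have $\liminf_n\mathrm{Err}_n\ge c_*$ almost surely, for every admissible $(\nu,\beta)$.*

### 4.2 The Matching Rate

**Theorem 3 (Negative delay).** *Consider a regular instance with $T+T^\top\prec0$, and let $(\nu,\beta)\ne(1/2,1)$.*

*(a) Almost surely, either $(\theta_n,\gamma_n)\to(\theta^*,\gamma^*)$ or $\liminf_n\mathrm{Err}_n\ge c_*$.*

*(b) In the first case, almost surely,*
$$
\frac1{n\omega_n}\sum_{k\le n}y(\theta_k)\cdot(-T)y(\theta_k)\longrightarrow\frac{\sigma^2}{2(1+\beta-2\nu)}.
$$
*If also $\beta<1$, then $|\theta_n-\theta^*|^2=O(\omega_n\ln n)$.*

*(c) If the iterates start at time $n_0$ from their equilibrium values, the probability of the first case tends to one as $n_0\to\infty$.*

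**Remark 1.** Suppose C-NCAM is run without a floor, with $F_0\succ0$ and $a(n)<1$. Then $\mathbb P(\theta_n\to\theta^*)=0$ still holds at $(1/2,1)$ and under positive delay. Theorem 3(b) still holds on the event $\theta_n\to\theta^*$.

## 5 Examples

The states are pairs $(i,j)\in\{\pm1\}^2$ and the actions are $A=\pm1$. The next state is $(i',i)$, where $i'=A$ with probability $3/4$ and $i'=-A$ otherwise. Let $\pi_\theta(A|s)\propto e^{\theta A}$ and $f(i,j)=(i-j)/2$. The instances $\mathcal I^+$ and $\mathcal I^-$ have
$$
h=A\pm(4i-2j-A),\qquad r=h+\xi,
$$
where $\xi$ is an independent uniform sign. Take $\bar\gamma>1$ and $\mathcal C\supseteq[-4\bar\gamma-1,4\bar\gamma+1]$. Adding $9$ to the reward, cost and threshold makes them nonnegative, as in [PB].

We have $h=A\pm4\,(f(s)-\mathbb E[f(s')|s,A])$. The instances thus differ by potential-based shaping (Ng, Harada and Russell 1999), and each stationary policy has the same average reward and cost in both. Under $\pi_\theta$, the coordinates $i,j$ are independent with mean $y/2$ after two steps. Hence
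$$
y=\tanh\theta,\quad D=F=1-y^2,\quad \bar f=0,\quad K=\tfrac14F,\quad \Lambda=\tfrac34(1-\tfrac14y^2),\quad V=\pm4.
$$
Both instances are regular, with $\theta^*=0$, $\gamma^*=1$ and $T=\pm4/3$. For C-CAM, and for C-NCAM with $\lambda_0<1$, we get $\sigma^2=19/18$.

They also satisfy Assumptions 1–3 and 4(a)–(c) of [PB]. Its Assumption 4(d), a uniform lower bound on $\Psi\Psi^\top$, fails for softmax policies, and the floor takes its place.

The residuals of [PB] are the stationary mean $M_k$ of $\delta\Psi$ at the current iterates, $z_k=v_k-v^*(\theta_k,\gamma_k)$, and $\ell_k=L_k-L(\theta_k,\gamma_k)$. Put $\mathrm{Res}_n=n^{-1}\sum_{k\le n}\mathbb E(M_k^2+z_k^2+\ell_k^2)$.

**Theorem 4.** *Run C-CAM, or C-NCAM with $\lambda_0<1$, from any initialization.*

*(a) On both instances, $\mathrm{Res}_n=\tilde O(n^{\nu-\beta})$.*

*(b) On $\mathcal I^+$, $\limsup_n n^{\beta-\nu}\sqrt{\ln n}\;\mathrm{Res}_n>0$.*

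*(c) On $\mathcal I^-$, if $\beta\le(1+\nu)/2$, then almost surely*
$$
\theta_n^2=O(\omega_n\ln n),\qquad \mathrm{Err}_n\sim\frac{19\,\omega_n}{48(1+\beta-2\nu)}.
$$

Since $\beta-\nu\le1/2$, part (b) shows that no admissible tuning improves the exponent in $\tilde O(\epsilon^{-2})$. With $\beta=(1+\nu)/2$, part (c) gives a last-iterate sample complexity of $\tilde O(\epsilon^{-2/(3\nu-1)})$, whose exponent tends to $1$ as $\nu\to1$.

The source of the damping is visible on $\mathcal I^-$. With $x=\gamma-1$, the mean actor direction is $-F(2x-v/4)$, and $v/4$ is a lagged average of $x$. This is the form of an optimistic gradient.

## 6 Conclusions

The residual exponent $\beta-\nu$ of [PB] cannot be improved in general, and the best possible policy exponent on regular instances is $2\nu-\beta$. They satisfy
$$2(\beta-\nu)+(2\nu-\beta)=\beta\le1.$$
Tuning the first to $1/2$ therefore forces the second to zero. With other tunings, the slow critic can make the policy converge.

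Our results are asymptotic. They do not cover optima at infinite parameter values. When $T+T^\top$ is neither positive nor negative definite, we prove only the lower bound.

## Appendix

### A.1 Proof Sketch

We construct an energy for the policy-multiplier pair whose drift near the optimum is close to
$$\tfrac12\sigma^2a^2+(ac/b)\,y\cdot Ty.$$
The two terms can cancel only if $|y|^2$ is at least of order $ab/c$. Lemmas 2 and 3 eliminate the fast estimates. Lemma 4 shows that energy stored in the multiplier soon appears in the policy. Lemma 5 establishes the drift formula. Theorem 4 needs a global version of this formula, which we prove separately.

### A.2 Notation and Preliminaries

Translate so that $\theta^*=0$. We omit the time index when it is $n$. We write $\Delta Y=Y_{n+1}-Y_n$, and $\mathbb E_n$ for expectation given the history up to $s_n$.

The constant $C$ may change between lines. Asymptotic bounds are deterministic unless stated to hold almost surely, and $\tilde O$ hides powers of $\ln n$. The symbol $\mathcal M(t)$ denotes a martingale difference of size $O(t)$. A statement holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. It then holds almost surely for all large $n$.

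Besides $z=v-v^*(\theta,\gamma)$ and $\ell=L_n-L(\theta,\gamma)$, define
$$
\begin{gathered}
x=\gamma-\gamma^*,\qquad u=U-y(\theta),\qquad g=F_n-F(\theta),\qquad q=\min\{1,|\theta|\},\\
\rho=\sqrt{c/a},\qquad \kappa=ac/b,\qquad e=q^2+|x|^2/\rho^2,\qquad R=\sqrt{e+\omega}.
\end{gathered}
$$
The sequence $\rho$ decays polynomially, and
$$
a/\omega=\max\{a,c/b\}=\tilde O(\rho^2),\qquad \kappa\omega\le a^2,\qquad c=o(\kappa),\qquad n\kappa\gtrsim\sqrt{\ln n}.\tag{1}
$$
All iterates except $\theta$ are bounded, and all have increments $O(a)$. By Assumptions 1 and 2, the functions $y,F,\bar f,K,\Lambda^{\pm1},V,\bar P$ are bounded with bounded derivatives.

**Lemma 1.** *We have $\mathbb E[\xi|s,A]=0$ and $\sigma^2>0$. For constants $L^\circ$ and $v^\circ$,*
$$L(\theta,\gamma)=L^\circ-x\cdot y(\theta),\qquad v^*(\theta,\gamma)=v^\circ-V(\theta)x.$$
*There is a smooth function $\Phi$ with $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)=\bar P(0)^{-1}$ such that, near $0$,*
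$$D^\top\bar P\,\nabla\Phi=y.\tag{2}$$

*Proof.* The quantity $\mathbb E[\xi|s,A]$ is the Lagrangian advantage under $\pi_0$. It averages to zero under $\pi_0$, which has full support. If it were not identically zero, some action would have positive advantage. Moving a little probability to that action would contradict Assumption 3(a).

Thus one value function and one gain solve the Poisson equation of $r-\gamma^*\cdot h$ for every policy. Linearity in $\gamma$ gives the two formulas.

By the policy gradient theorem, invertibility of $D(0)$ implies $F(0)\succ0$. Since $\mathbb E[\Psi|s]=0$, we have $\mathbb E_0[\chi\chi^\top]\succeq F(0)$. Assumption 3(b) then gives $\sigma^2>0$.

For $N=1$, take $\Phi(\theta)=\int_0^\theta y/(D\bar P)$ near $0$. In the tabular case, take $\Phi(\theta)=\mathbb E_0\log(\pi_0/\pi_\theta)$, so that $\nabla\Phi=-\mathbb E_0\Psi_\theta$. The advantage of cost $i$ under $\pi_\theta$ has the form $w_i\cdot\Psi_\theta$, and so $\nabla y_i=Fw_i$. The performance difference identity gives
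$$\nabla y_i\cdot F^{-1}\nabla\Phi=-\mathbb E_0[w_i\cdot\Psi_\theta]=y_i(\theta)-y_i(0).$$
This is (2). Differentiating (2) at $0$ gives the Hessian. ∎

The stationary means of the updates are therefore
$$
\mathbb E_\theta[\delta\Psi]=-Dx+Kz,\qquad \mathbb E_\theta[\delta f(s)]=-\Lambda z-\bar f\ell,\qquad \mathbb E_\theta[r-\gamma\cdot h]-L_n=-\ell.\tag{3}
$$

**Markov noise.** Let $X_n$ collect the iterates, and let $Y$ be one of $\theta,v,L,U,F$, with step size $\alpha$. Before projection, $\Delta Y=\alpha H(X_n,O_n)$, where $O_n$ is the observed transition. Let $\bar H(X)$ be the stationary mean of $H$. Let $\hat H(X,\cdot)$ be the centered solution of the Poisson equation for $\mathbb E[H|s]-\bar H$ under $\pi_\theta$. It is bounded and Lipschitz in $X$. Then
$$\xi^Y_{n+1}=H(X_n,O_n)-\bar H(X_n)+\hat H(X_n,s_{n+1})-\hat H(X_n,s_n)$$
is a bounded martingale difference. Telescoping and Azuma's inequality show that w.o.p., for all intervals $I\subseteq[n/2,2n]$,
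$$\Big|\sum_{k\in I}\big(H(X_k,O_k)-\bar H(X_k)\big)\Big|=\tilde O\big(\sqrt{|I|}+a|I|\big).\tag{4}$$
When no projection acts, the *corrected iterate* $Y_n+\alpha(n)\hat H(X_n,s_n)$ has increment
$$\alpha\big(\bar H(X_n)+\xi^Y_{n+1}+O(a)\big).\tag{5}$$
At the equilibrium, Lemma 1 gives $\xi^\theta=\xi\bar P\Psi$, $\xi^v=\xi f(s)$ and $\xi^L=\xi$.

### A.3 Analysis of the Fast Recursions

**Lemma 2.** *W.o.p., $|z|+|\ell|+|u|+|g|=\tilde O(\rho R)$.*

*Proof.* Let $t=\lceil(\ln n)^2/b\rceil$. We first prove a tracking bound for $Y\in\{v,L,U,F\}$. Choose a bounded reference value $Y^{\rm ref}$, which for $v$ must be of the form $v^*(\theta,\gamma)$. Let $\phi_j$ be $\bar H(X_j)$ with $Y_j$ replaced by $Y^{\rm ref}$. On the event (4), for $k=n+o(n)$ and a constant $\lambda'>0$,
$$|Y_k-Y^{\rm ref}|\le C\sum_{j=k-t}^{k-1}\alpha(1-\lambda'\alpha)^{k-1-j}|\phi_j|+\tilde O(\sqrt a).\tag{6}$$

We check this for $v$; the other cases are the same without a projection. Start from $N_{k-t}=0$ and set
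$$N_{j+1}=(1-b(j))N_j+b(j)\big(H(X_j,O_j)-\bar H(X_j)\big).$$
Summation by parts and (4) give $N_j=\tilde O(\sqrt a)$. Thus $v^{\rm ref}+N_{j+1}\in\mathcal C$. Since $\Gamma$ is nonexpansive, $\tilde v_j=v_j-v^{\rm ref}-N_j$ satisfies
$$|\tilde v_{j+1}|\le(1-\lambda b(j)/2)|\tilde v_j|+b(j)(|\phi_j|+C|N_j|).$$
Iterating proves (6), because the initial error shrinks by a factor $\exp(-\Omega(\ln^2n))$.

For fixed $j$, let $\Xi_j=\sqrt a+\max\{|x_k|:n-jt\le k\le n\}$. On $[n-jt,n]$ we obtain in turn:

- $|L_k-L^\circ|+|v_k-v^\circ|=\tilde O(\Xi_{j+2})$, by (6) with references $L^\circ$ and $v^\circ$;
- $|\theta_k-\theta_n|=\tilde O(\Xi_{j+2})$, by (3), (4) and $at=\tilde O(1)$;
- $|U_k|=\tilde O(q_n+\Xi_{j+3})$, by (6) with reference $0$.

The multiplier recursion now gives
$$\Xi_j\le\sqrt a+|x_n|+\tilde O(c/b)(q_n+\Xi_{j+3}).$$
The ratio $c/b$ decays polynomially and each $\Xi_j$ is bounded. A bounded number of iterations therefore yields $\Xi_j=\tilde O(\sqrt a+|x_n|+(c/b)q_n)$, which is $\tilde O(\rho R_n)$ by (1). This bounds $z$ and $\ell$. Applying (6) with references $y(\theta_n)$ and $F(\theta_n)$ bounds $u$ and $g$. ∎

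Call a time *tame* if the bound of Lemma 2 holds and $|x|\le\sqrt\rho$. Neither projection acts at a large tame time.

In one-step calculations we use the corrected iterates and keep the same letters. This changes $q,y,z,\ell,u,g$ by $O(a)=o(\rho R)$, which affects none of our estimates. Martingale differences are set to zero at times when the hypotheses of the lemma in use fail. Define
$$
\begin{gathered}
Z=\frac abz-\frac ad\bar f(\theta)\ell,\qquad B=\bar PK\Lambda^{-1},\qquad \vartheta=\theta+B(\theta)Z,\\
p=|x|+|z|,\qquad \mathcal E=\frac{a^2}bp^2+a(\ell^2+|u|^2+|g|^2)+a^2+\kappa q^2.
\end{gathered}
$$
At tame times $Z=\tilde O(\rho R)$, and
$$
\kappa R^2\le\mathcal E=\tilde O(a\rho^2R^2),\qquad ap(|\ell|+|u|+|g|)\le C\sqrt{b/a}\;\mathcal E=o(\mathcal E).\tag{7}
$$
The last estimate uses that the critic is slower than the actor.

**Lemma 3.** *At tame times,*
$$\Delta Z=-a\Lambda z+\kappa Vy+a(\xi^v-\bar f\xi^L)+\mathcal M(o(a))+O(\mathcal E)+o(\kappa R),\tag{8}$$
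$$\Delta\vartheta=-a\bar PDx+\kappa BVy+a\zeta+O(\mathcal E)+o(\kappa R).\tag{9}$$
*Here $\zeta=\xi^\theta+B(\xi^v-\bar f\xi^L)+o(1)$ is a bounded martingale difference.*

*Proof.* By (3) and (5),
$$
\begin{aligned}
\Delta\theta&=a\bar P(-Dx+Kz)+a\xi^\theta+O(a|g|p+a^2),\\
\Delta x&=c(y+u+O(a))=cy+o(cR).
\end{aligned}\tag{10}
$$
Hence $\Delta\varphi(\theta)=\mathcal M(a)+O(ap+a^2)$ for any $\varphi$ with two bounded derivatives. Applying this to $y$, $V$ and $F$ gives
$$
\begin{aligned}
\Delta\ell&=-d\ell+d\xi^L+\mathcal M(a|x|)+O(ap^2+a^2+cR),\\
\Delta z&=-b\Lambda z-b\bar f\ell+cVy+b\xi^v+\mathcal M(a|x|)+O(ap^2+ab)+o(cR),\\
\Delta(u,g)&=-a(u,g)+\mathcal M(a)+O(ap+a^2).
\end{aligned}\tag{11}
$$
The ratio $a/d$ is constant, and $\Delta(a/b)=O(1/n)=o(\kappa)$. In $\Delta Z$ the two terms $a\bar f\ell$ cancel. The change in $\bar f$ contributes $\mathcal M(a|\ell|)+O(ap|\ell|+a^2)$. This proves (8).

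In $\Delta\theta+B\Delta Z$ the two terms $a\bar PKz$ cancel. The change in $B$ contributes $\mathcal M(a|Z|)+O(ap|Z|+a^2)$, and $ap|Z|=O(\mathcal E)$. This proves (9). ∎

### A.4 Analysis of the Multiplier

**Lemma 4.** *Let $m=\lceil1/(a\rho)\rceil$ and $Q_n^2=m^{-1}\sum_{k=n-m}^{n+3m}q_k^2$. There is $Q_0\in(0,1)$ such that w.o.p.*
$$Q_n\le Q_0\quad\Longrightarrow\quad|x_n|/\rho\le CQ_n+o(\sqrt{\omega_n}).$$

*Proof.* We have $t=o(m)$, $m=o(n)$ and $cm\asymp\rho$. Write $Q=Q_n$ and $I=[n,n+3m]$. Choose $k_1\in[n,n+m]$ and $k_2\in[n+2m,n+3m]$ with $|\theta_{k_1}|,|\theta_{k_2}|\le Q$. The sum of $a(k)$ over $[k_1,k_2)$ is of order $1/\rho$.

*A crude bound.* On $[n-m,n+3m]$ we have $x_k=x_n+O(\rho)$. Apply (6) to $L$ with reference $L^\circ$, and then to $v$ with reference $v^*(0,\gamma_n)$. Since $|y|\le Cq$, the average of $|z_k|$ over $I$ is at most $CQ|x_n|+\tilde O(\rho)$.

Now sum the actor recursion over $[k_1,k_2)$, use (4), and divide by the sum of the steps. This gives
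$$|P_{\rm av}D(0)x_n|\le CQ|x_n|+\tilde O(\rho),$$
where $P_{\rm av}$ is a convex combination of the matrices $P(F_k)$. It is uniformly positive definite. For small $Q_0$ we conclude that $x_n=\tilde O(\rho)$. Every time in $I$ is therefore tame.

*The sharp bound.* By (6), the average of $|U_k|$ over $I$ is at most $CQ+\tilde O(\sqrt a)$. Hence $|x_k-x_n|\le\rho(CQ+o(\sqrt\omega))$ on $I$.

Put $\bar R=Q+|x_n|/\rho+\sqrt\omega$, which is $\tilde O(1)$. Then $R_{k_1}$, $R_{k_2}$ and the root mean square of $R_k$ over $I$ are all $O(\bar R)$. Sum (9) over $[k_1,k_2)$:

- The left side is $O(Q)+o(\bar R)$.
- By (1) and (7), the terms containing $\kappa$ or $\mathcal E$ total $\tilde O(\rho\bar R)$.
- The martingale is w.o.p. $\tilde O(a\sqrt m)=\tilde O(\sqrt{\rho\omega})$.

What remains is
$$|\bar P(0)D(0)x_n|/\rho\le CQ+CQ|x_n|/\rho+o(\bar R).$$
Decreasing $Q_0$ finishes the proof. ∎

We use the following consequence. Let $\tau_n\le1$ be deterministic, with $\tau_n/\omega_n$ bounded below. Almost surely, for large $n$,
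$$\#\{k\in[n,2n):e_k>\tau_n\}\le\frac C{\tau_n}\sum_{k=n/2}^{3n}q_k^2.\tag{12}$$
Indeed, $e_k>\tau_n$ forces $q_k^2+Q_k^2\ge\tau_n/C$, and the sum of the $Q_k^2$ is at most a constant times the sum on the right.

### A.5 The Energy Balance

**Lemma 5.** *For each small $\eta>0$ there are adapted processes $W^+$ and $W^-$ with the following properties at all large tame times with $e\le2\eta^2$. The constant $C$ does not depend on $\eta$.*
$$e/C-o(\omega)\le W^\pm\le Ce+o(\omega),\qquad|\Delta W^\pm|\le a(Cq+o(R)),\tag{13}$$
$$\pm\big(\mathbb E_n\Delta W^\pm-\tfrac12\sigma^2a^2-\kappa\,y\cdot Ty\big)\le C\sqrt\eta\,(a^2+\kappa q^2)-\sqrt\eta\,\kappa R^2/C.\tag{14}$$

*Proof.* A subscript $0$ on a matrix means evaluation at $\theta=0$. In this region $R=O(1)$, and $x,z,\ell,u,g,Z$ are all $\tilde O(\rho R)$. The changes in the coefficients $a/b$ and $\rho^{-2}$ below contribute $O(R^2/n)=o(\mathcal E)$.

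*The policy term.* By (2), and because $a|x||Z|=O(\mathcal E)$,
$$
\begin{aligned}
-a\nabla\Phi(\vartheta)\cdot\bar P(\theta)D(\theta)x&=-a\,x\cdot y(\vartheta)+O(\eta\mathcal E)\\
&=-a\,x\cdot y(\theta)-a\,x\cdot D_0^\top B_0Z+O(\eta\mathcal E).
\end{aligned}
$$
Equation (2) also gives $\kappa\nabla\Phi(\vartheta)\cdot BVy=\kappa\,y\cdot Ty+O(\eta\kappa R^2)$.

For the second-order term, note that $\Delta\vartheta=a\xi\bar P_0\chi+O(\eta a)$. Put $\sigma^2(s)=\mathbb E_0[\xi^2\chi\cdot\bar P_0\chi\mid s]$. Taylor's formula and (9) give
$$\mathbb E_n\Delta\Phi(\vartheta)=-a\,x\cdot y-a\,x\cdot D_0^\top B_0Z+\kappa\,y\cdot Ty+\tfrac12a^2\sigma^2(s_n)+O(\eta\mathcal E).$$

*Cancelling the first two terms.* By (10) and (7),
$$\Delta\frac{|x|^2}{2\rho^2}=a\,x\cdot y+a\,x\cdot u+O(a^2|x|+acR^2+R^2/n)=a\,x\cdot y+o(\mathcal E).$$
By (8), (7) and $(a/b)|\Delta x||Z_{n+1}|=o(\kappa R^2)$,
$$
\begin{aligned}
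\mathbb E_n\Delta\Big(-\frac ab\,x\cdot D_0^\top B_0\Lambda_0^{-1}Z\Big)&=\frac{a^2}b\,x\cdot D_0^\top B_0z+O(\eta\mathcal E)\\
&=a\,x\cdot D_0^\top B_0Z+O(\eta\mathcal E).
\end{aligned}
$$
Let $\hat\sigma$ solve the Poisson equation for $(\sigma^2(s)-\sigma^2)/2$ under $\pi_0$, and set
$$\mathcal H=\Phi(\vartheta)+\frac{|x|^2}{2\rho^2}-\frac ab\,x\cdot D_0^\top B_0\Lambda_0^{-1}Z+a^2\hat\sigma(s_n).$$
Adding the estimates above,
$$\mathbb E_n\Delta\mathcal H=\tfrac12\sigma^2a^2+\kappa\,y\cdot Ty+O(\eta\mathcal E).\tag{15}$$

*Absorbing the error.* Equations (7), (8), (10) and (11) give
$$
\begin{aligned}
\mathbb E_n\Delta|Z|^2&\le-2\lambda\frac{a^2}b|z|^2+Ca^2+o(\mathcal E),\\
\mathbb E_n\Delta(\ell^2+|u|^2+|g|^2)&\le-\frac aC(\ell^2+|u|^2+|g|^2)+Ca^2+o(\mathcal E),\\
\mathbb E_n\Delta\Big(\frac ab\,x\cdot D_0^\top\theta\Big)&\le-\frac{a^2}{Cb}|x|^2+C\frac{a^2}b|z|^2+C\kappa q^2+o(\mathcal E).
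\end{aligned}
$$
The last line uses $D_0^\top\bar P_0D_0\succ0$. For a large constant $C_1$, let
$$\mathcal G=C_1|Z|^2+\ell^2+|u|^2+|g|^2+\frac ab\,x\cdot D_0^\top\theta.$$
Then $\mathbb E_n\Delta\mathcal G\le-\mathcal E/C+C(a^2+\kappa q^2)$. Set $W^\pm=\mathcal H\pm\sqrt\eta\,\mathcal G$. For small $\eta$, (14) follows from (15) and $\mathcal E\ge\kappa R^2$.

Finally, $W^\pm=\Phi(\theta)+|x|^2/(2\rho^2)+o(R^2)$. We have $|\Delta\Phi(\vartheta)|\le Ca(|\vartheta|+a)$, and every other term of $W^\pm$ has increment $o(aR)$. This proves (13). ∎

We also note that $|e_{n+1}-e_n|=o(1)$ whenever either value is at most $1$.

### A.6 Proof of Theorem 1

Fix $\eta$ so small that $W=W^-$ satisfies $\mathbb E_k\Delta W\ge\sigma^2a^2/4-C\kappa q^2$ in the region of Lemma 5. We work on a block $[n,2n)$ with $n=2^j$.

Let $\bar w=\eta_1\omega_n$, where $\eta_1$ is a constant so small that $W>3\bar w$ whenever $\eta^2/2\le e\le2\eta^2$. Choose a concave nondecreasing function $\psi$ with $\psi(w)=w$ for $w\le\bar w$, constant for $w\ge2\bar w$, and with $|\psi''|\le C/\bar w$. Put $Y_k=\psi(W_k)$ if $e_k\le\eta^2$, and $Y_k=\psi(2\bar w)$ otherwise.

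Almost surely, for large $j$, the process $Y$ moves only at times with $e_k\le\eta^2$ and $W_k\le3\bar w$. This is because $|\Delta W|=O(a)=o(\bar w)$. At those times its increment is $\Delta\psi(W)$, and $R_k^2=O(\omega_n)$.

For a small constant $\eta_2$, we have $\psi'(W_k)=1$ whenever $e_k\le\eta_2\omega_n$. Use Taylor's formula, (13) and $\kappa\le a^2/\omega$. The predictable part of the increment of $Y$ is then at least
$$a(n)^2\Big(\frac1C\mathbf 1\{e_k\le\eta_2\omega_n\}-\frac{Cq_k^2}{\omega_n}-o(1)\Big).$$

By (1), $na(n)^2/\omega_n\gtrsim\sqrt j$. Hence $|Y_k|=O(\omega_n)=o(na(n)^2)$. The martingale part has increments $O(a(n)\sqrt{\omega_n})$. By Azuma's inequality, its sum exceeds $\eta'na(n)^2$ in size with probability at most $2\exp(-\eta'^2\sqrt j/C)$. This is summable in $j$ for every $\eta'>0$.

Summing over the block, we obtain almost surely
$$\frac1n\#\{k\in[n,2n):e_k\le\eta_2\omega_n\}\le C\,\mathrm{Err}_{3n}/\omega_n+o(1).$$
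By (12), the complementary fraction obeys the same bound. The two fractions add to one, so $\mathrm{Err}_{3n}\ge\omega_n/C$ for large $j$. For $3n\le n'<6n$ we have $\mathrm{Err}_{n'}\ge\mathrm{Err}_{3n}/2$ and $\omega_{n'}\asymp\omega_n$, which covers all large times.

At $(\nu,\beta)=(1/2,1)$ we have $ab/c\to\infty$, so $\omega_n=1$ eventually. ∎

### A.7 Proofs of Theorems 2 and 3

Theorem 1 covers the pair $(1/2,1)$, so assume $\beta<2\nu$. Then eventually $a^2=\kappa\omega$, and $\omega$ decreases polynomially to zero. Let $S_n=\sum_{k<n}R_k^2$. Since $2\nu-\beta<1$,
$$S_n\ge\sum_{k<n}\omega_k\sim\frac{n\omega_n}{1+\beta-2\nu}\to\infty.\tag{16}$$

**Lemma 6.** *Let $W$ be $W^+$ or $W^-$, let $\mu_k=\mathbb E_k\Delta W$, and fix $\eta'>0$. The following hold almost surely.*

*(a) For all large $k$, and all $j>k$ such that $e\le\eta^2$ on $[k,j)$,*
$$\Big|W_j-W_k-\sum_{i=k}^{j-1}\mu_i\Big|\le\eta'\sum_{i=k}^{j-1}\kappa_iR_i^2+O(\omega_k\ln k).$$

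*(b) If $e_k\le\eta^2$ for all large $k$, then $\sum_{k<n}\mu_k/\kappa_k=W_n/\kappa_n+o(S_n)$, where the sum starts at a large enough index.*

*Proof.* Let $m_{i+1}$ be martingale differences with predictable bounds $|m_{i+1}|\le\varsigma_i$. Hoeffding's lemma and Ville's inequality give, for $t_1,t_2>0$,
$$\mathbb P\Big(\exists j:\ \Big|\sum_{i<j}m_{i+1}\Big|\ge t_1\sum_{i<j}\varsigma_i^2+t_2/t_1\Big)\le2e^{-t_2}.$$

For (a), apply this to $\Delta W-\mu$ from time $k$. By (13), $\varsigma_i^2\le C\kappa_i\omega_kR_i^2$. Take $t_1=\eta'/(C\omega_k)$ and $t_2=2\ln k$, and use the Borel–Cantelli lemma.

For (b), summation by parts gives $\sum_{k<n}\Delta W_k/\kappa_k=W_n/\kappa_n+o(S_n)$, because $\Delta(1/\kappa)=o(1)$ and $|W_{k+1}|\le CR_k^2$. The differences $(\Delta W_k-\mu_k)/\kappa_k$ have $\varsigma_k^2\le C(\omega_k/\kappa_k)R_k^2$, and $\omega/\kappa=(b/c)^2$ is increasing.

For $\bar n=2^j$ take $t_1=\eta'\kappa_{\bar n}/\omega_{\bar n}$ and $t_2=\eta'^2\bar n\kappa_{\bar n}$. The failure probabilities are summable in $j$ by (1). For $\bar n/2<n\le\bar n$, the martingale is then at most $C\eta'S_n+\eta'\bar n\omega_{\bar n}$ in size, which is $O(\eta'S_n)$ by (16). Let $\eta'\to0$. ∎

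**Proof of Theorem 2.** Near $0$ we have $y\cdot Ty\ge q^2/C$. For a small fixed $\eta$, (14) therefore gives $\mu_k\ge\kappa_kR_k^2/C$ for $W=W^-$.

Suppose that $e_k\le\eta^2$ for all large $k$. Lemma 6(b) and (13) then give $R_n^2\ge\kappa_nS_n/C$, that is, $S_{n+1}\ge(1+\kappa_n/C)S_n$. Since $n\kappa_n\to\infty$, this contradicts $S_n=O(n)$.

So $e_k>\eta^2$ infinitely often. At each late return to the region $e\le\eta^2$, we have $e\ge\eta^2/2$. By Lemma 6(a), $W$ then falls by at most $o(1)$ before the next exit. Thus $\liminf e_n\ge\eta^2/C$. Applying (12) with a constant threshold gives $\liminf\mathrm{Err}_n\ge c_*$. ∎

**Proof of Theorem 3.** For a small fixed $\eta$ and $W=W^+$, (14) gives
$$\mu_k\le C\kappa_k\omega_k-\kappa_kR_k^2/C.\tag{17}$$
Call a time $k$ *low* if $R_k^2\le C_2\omega_k$, where $C_2$ is a large constant. At all other times in the region, $\mu_k\le-\kappa_kR_k^2/(2C)$.

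*(a)* Let $k$ be large and suppose $e\le\eta^2$ on $[k,j)$. Apply Lemma 6(a) from just after the last low time in $[k,j)$, or from $k$ if there is none. With (13), this gives
$$e_j\le C_3e_k+o(1)\qquad(k\to\infty).\tag{18}$$
If $\liminf e_n\ge\eta^2/(2C_3)$, then (12) gives $\liminf\mathrm{Err}_n\ge c_*$.

Otherwise (18) keeps $e\le\eta^2$ from some time on. Combine Lemma 6(b), (17) and $W_n\ge-o(\omega_n)$ to get $S_n\le Cn\omega_n$ for large $n$. Hence $\liminf e_n=0$, and (18) gives $e_n\to0$. In particular $\theta_n\to0$ and $x_n\to0$.

*(b)* Since $e_n\to0$, Lemmas 5 and 6 apply for every small $\eta$. Let $\Sigma_n=-\sum_{k<n}y(\theta_k)\cdot Ty(\theta_k)$. Divide (14) by $\kappa$, sum, and use Lemma 6(b). For large $n$,
$$-\frac{W_n^-}{\kappa_n}-C\sqrt\eta\,n\omega_n\le\Sigma_n-\frac{\sigma^2}2\sum_{k<n}\omega_k\le-\frac{W_n^+}{\kappa_n}+C\sqrt\eta\,n\omega_n.$$
On the right, $-W_n^+/\kappa_n\le o(n\omega_n)$.

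For the left side, fix $\eta'>0$. The bound on $S_n$ supplies a time $n'\in[(1-\eta')n,n]$ with $R_{n'}^2\le C\omega_n/\eta'$. At that time $W^-_{n'}/\kappa_{n'}=o(n\omega_n)$, and $\Sigma_n\ge\Sigma_{n'}$. Letting $\eta,\eta'\to0$ and using (16) gives the stated limit.

Now let $\beta<1$, and return to the original $\eta$. For large $C_2$, the bound on $S_n$ shows that low times occur infinitely often. Let $k-1$ be the last low time before $n$. Lemma 6(a) gives
$$W_n+\frac1C\sum_{i=k}^{n-1}\kappa_i\omega_i\le C\omega_k\ln k.$$
Since $k\kappa_k/\ln k\to\infty$, this forces $n\le2k$. Hence $e_n=O(\omega_n\ln n)$.

*(c)* Lemma 2 holds from time $n_0$ on, because its windows may be cut at $n_0$, where the tracking errors vanish. The failure probabilities in Lemmas 2 and 6(a) have sums over $n\ge n_0$ that tend to zero. Outside these failures, (18) applies with $k=n_0$ and $e_{n_0}=o(1)$. This places the run in the first case of (a). ∎

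**Proof of Remark 1.** By the Poisson equation under $\pi_0$, the matrix $\Psi_n\Psi_n^\top-F(0)$ is the sum of a bounded martingale difference, a bounded telescoping term and $O(q_n)$. The filter estimate in Lemma 2 then gives $F_n\to F(0)\succ0$ almost surely on the event $\theta_n\to0$.

Each $F_n$ is positive definite. On this event the run therefore agrees with the run that uses the same randomness and the floor $\lambda_0=1/j$, for all large $j$. Neither $T$ nor $\sigma^2$ depends on such a floor, so the claims follow by a countable union. ∎

### A.8 Proof of Theorem 4

Here $F=1-y^2$, $P=P(F_n)$, $z=v+Vx$ and $M=F(-x+z/4)$. Write $\langle Y\rangle_n=n^{-1}\sum_{k\le n}\mathbb EY_k$. All weights below are powers of $k$ times powers of $\ln k$. Bounds on these averages therefore pass to weighted sums by splitting into dyadic blocks. Sums start at a large fixed index.

Since $\bar f=0$ and $V$ is constant, (6) with reference $-Vx_n$ gives, w.o.p.,
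$$z_n=\tilde O(\sqrt a+c/b).\tag{19}$$
In particular $\Gamma$ does not act. The exceptional events contribute summable errors below, and we omit them.

In every state, $\mathbb E_n\Delta\theta=aPM$ and $\mathbb E_n(\Delta\theta)^2\le Ca^2F$. So $\theta$ needs no correction. We use the corrected $v,L,U,F_n$.

Let $\iota_n$ be the amount removed by $\hat\Gamma$, so that $\Delta x=cU-\iota+O(ac)$ and $|\iota|\le Cc$. This projection acts only when $\gamma$ is within $O(c)$ of $0$ or $\bar\gamma$. Hence $x\iota\ge|\iota|/C$.

**Part (a).** Since $y'=F$ and $|y''|\le2F$,
$$\mathbb E_n\Delta(xy)=-aPF^2x^2+cUy+O\big(|\iota|+ac+aF^2|x|(|z|+a)\big).\tag{20}$$
For $Y\in\{\ell,u,g\}$, the target being tracked changes by $\mathcal M(a)+O(a|M|+c+a^2)$ in one step. Thus
$$\mathbb E_n\Delta(Y^2)\le-aY^2/C+Ca(M^2+\rho^4+a).$$
Divide both relations by $a$ and average. By summation by parts, the left sides contribute $O(1/(na))=O(\rho^2)$. Young's inequality, (19) and (1) now give
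$$\langle F^2x^2+M^2+z^2+\ell^2+u^2+g^2\rangle_n=\tilde O(\rho^2).\tag{21}$$
If $\beta<2\nu$, the same argument gives $O(\rho^2)$, because $a/\rho^2$ and $z^2/\rho^2$ then decay polynomially. This proves (a).

**A global energy.** The function $\Phi(\theta)=\int_0^\theta y/(F\bar P)$ is defined on all of $\mathbb R$. It is nonnegative and satisfies $|\Phi''|\le C/F$. Since $\rho$ decreases,
$$
\begin{aligned}
\mathbb E_n\Delta(\rho^2\Phi)&\le c\,(P/\bar P)\,y(-x+z/4)+Cac,\\
\Delta(x^2/2)&\le cxU-|\iota|/C+Cac,\\
\mathbb E_n\Delta(\rho^2xU)&=cx(y-U)+O(ac+c\rho^2).
\end{aligned}
$$
The map $P$ is constant near zero, so $|P-\bar P|\le C|g|(F+|g|)+Ca$. The process $\mathcal V=x^2/2+\rho^2(\Phi+xU)$ is bounded below and therefore satisfies
$$\mathbb E_n\Delta\mathcal V\le\tfrac14cyz-|\iota|/C+Cc\,(F^2x^2+g^2+z^2+a+\rho^2).\tag{22}$$

**Part (b).** Let $\Theta_n=\sum_{k\le n}c(k)$, which tends to infinity. Summing (22) and using (21) gives $\sum_{k\le n}\mathbb E|\iota_k|=o(\Theta_n)$.

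Next sum (20), using $Uy=y^2+uy$ and $F^2x^2\le C(M^2+z^2)$. This yields
$$\sum_{k\le n}c(k)\,\mathbb Ey_k^2\le C\sum_{k\le n}a(k)\,\mathbb E(M_k^2+z_k^2)+o(\Theta_n).$$
On $\mathcal I^+$, Theorem 2 and Fatou's lemma give $\liminf\langle y^2\rangle_n>0$. As $c(k)$ decreases, the left side is at least $\Theta_n/C$. If $\mathrm{Res}_n$ were $o(c/a)$, the right side would be $o(\Theta_n)$. So $\limsup\,(a/c)\,\mathrm{Res}_n>0$, which is (b).

**Part (c).** Here $V=-4$ and $\beta\le(1+\nu)/2$. It follows that $\beta<1\le2\nu$ and $\sum c^2/b=\infty$. Let $\varphi=y/(4\Lambda)$. We have
$$\Delta z=-b\Lambda z-4\Delta x+\mathcal M(b)+O(ab),\qquad\Delta\varphi=\mathcal M(a)+O(a|M|+a^2).$$
Together with (19), these give
$$\mathbb E_n\Delta\Big(\frac cb\varphi z\Big)=-\tfrac14cyz-\frac{c^2}b\,\frac{y(y+u)}\Lambda+O\Big(\frac cb|\iota|+ac+\frac{ac}b|zM|+\frac{c^2}b|z|\Big).$$
Add this to (22). The terms $\frac14cyz$ cancel, and $-|\iota|/C$ absorbs $O((c/b)|\iota|)$.

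Each remaining error has expected sum $o(\sum_{k\le n}c^2/b)$, for the following reasons:

- $ac=o(c^2/b)$, since $\omega_n\to0$.
- By the $O(\rho^2)$ form of (21), the other errors in (22) are of order $c\rho^2=c^2/a=o(c^2/b)$ on average.
- By (19) and (21), $\langle|zM|\rangle_n=o(c/a)$ and $\langle|u|+|z|\rangle_n\to0$.

The process $\mathcal V+(c/b)\varphi z$ is bounded below, and $\Lambda\le1$. We conclude that
$$\sum_{k\le n}\frac{c(k)^2}{b(k)}\,\mathbb Ey_k^2=o\Big(\sum_{k\le n}\frac{c(k)^2}{b(k)}\Big).$$
Since $q\le C|y|$, the expected average of $q_k^2$ over $[n/2,3n]$ tends to zero along a subsequence. Fatou's lemma and (12) give $\liminf e_n=0$ almost surely.

The proof of Theorem 3(a) now shows that $e_n\to0$. Theorem 3(b), with $T=-4/3$, $\sigma^2=19/18$ and $y\sim\theta$, gives both claims. ∎
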